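\documentclass{llncs}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\inc}{\mathrm{IC}}
\newcommand{\NF}{\mathrm{NF}}
\newcommand{\stem}{\mathsf{stem}}
\newcommand{\exit}{\mathsf{exit}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\complex}{\mathbb{C}}

\title{A Short Proof of the Completeness Criterion for Polynomial Lasso Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of Leike and Tiwari's completeness theorem for
polynomial lasso programs. The theorem concerns programs with unguarded
rational updates, a radical stem ideal and a single exit polynomial. It
says that, under a lexicographic elimination ordering, their invariance
condition admits every complex invariant that fits the template and
generates a radical ideal. We substitute the updates into the invariant
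and evaluate at a point. This replaces the elimination ideal and the case
distinction of the original proof. Like that proof, ours reads over
$\complex$ the requirement that denominators vanish only at exit states.
If it is read over $\reals$ only, we show that the statement is false,
determine exactly when its conclusion holds, and restore it by squaring
the common denominator.
\end{abstract}


\section{Introduction}
\label{sec-introduction}

Many correctness proofs for numerical loops rest on a polynomial equation
that every iteration preserves. A common way to find such an equation is
to write down a polynomial with unknown coefficients, called a template,
and to solve constraints on the coefficients~\cite{SSM04}. The constraints
ask for an algebraic identity that certifies preservation. Does every
invariant have such a certificate?

Leike and Tiwari~\cite[Theorem~4]{LT14} give a criterion under which the
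answer is yes. They study lasso programs, which consist of an initial
condition (the stem), a set of loop transitions and an exit condition.
Their criterion requires unguarded rational updates, an exit condition
$s=0$ with a single polynomial $s$, and a lexicographic elimination
ordering. The invariant $p$ must be valid over the complex numbers, and
both $p$ and the stem must generate radical ideals.

Their proof applies Hilbert's Nullstellensatz to the ideal
$\langle p,\tau\rangle$ generated by $p$ and a transition $\tau$. This
ideal involves the variables of two consecutive states and is not assumed
to be radical. They obtain a power of the desired polynomial in it,
eliminate the variables of the second state, and distinguish two cases
according to whether the resulting ideal equals $\langle p\rangle$.

We never form the ideal $\langle p,\tau\rangle$. Let $F$ be the update map
of $\tau$, and let $r$ be $p(F)$ with its denominators cleared. At a zero
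of $p$, either the loop exits and $s$ vanishes, or the loop takes a step
and $r$ vanishes. Hence $p$ divides $sr$, and the quotient is the
certificate. It only remains to check that $sr$ is the normal form
appearing in the constraints, which is a short computation
(Lemma~\ref{lem-substitution}). Dropping the case distinction also closes a
gap, since the second case of the original proof draws an intermediate
conclusion that can fail (Remark~\ref{rem-comparison}).

One premise needs care. Denominators are required to be nonzero at states
that do not satisfy the exit condition. The proof in~\cite{LT14} uses this
at complex states, and Theorem~\ref{thm-completeness} reads it in the same
way. The definition in~\cite{LT14}, however, demands it only at real
states. Section~\ref{sec-real} settles that reading too. There the
statement is false for some choices of template and common denominator,
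and our argument identifies exactly the instances in which it is true. In
particular it is true, with no further premise on the program or the
invariant, when the common denominator is the squared product of the
denominators.


\section{Related Work}
\label{sec-related-work}

Sankaranarayanan, Sipma and Manna introduced the template method for
polynomial equalities~\cite{SSM04}. They also defined polynomial-scale
consecution, which asks the value of an invariant after a step to be a
polynomial multiple of its value before. Wu et al.\ test this property by
polynomial division~\cite{WSWYZ11}. For rational maps, the analogous
identity with a rational cofactor defines the discrete Darboux polynomials
studied by Celledoni et al.~\cite{CEMOQTK19}.

The program model, the invariance condition and the completeness theorem
treated here are due to Leike and Tiwari~\cite{LT14}. We take from them
the multiplication by the exit polynomial and by a power of a common
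denominator, and we handle the stem as they do. We know of no proof of
their theorem other than the original one.

The idea of first composing with the update map and then applying the
Nullstellensatz is folklore. Ait El Manssour et al.\ use it to test
inductiveness for linear loops~\cite[Sect.~2.2]{AKSV24}. Bayarmagnai,
Mohammadi and Pr\'ebet use it to compute invariant sets of polynomial
maps~\cite[Sect.~2.1]{BMP24}. Neither setting has denominators. Our way of
clearing them is familiar from rational
implicitization~\cite[Ch.~3, \S3]{CLO}. What we add is that these devices
suffice for the whole theorem, together with the analysis in
Section~\ref{sec-real}.


\section{Preliminaries}
\label{sec-preliminaries}

We write $V=\{x_1,\dots,x_n\}$ for the variables of the current state and
$V'=\{x_1',\dots,x_n'\}$ for those of the next state. An \emph{algebraic
assertion} $\varphi$ is a finite conjunction of equations $u=0$ with real
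polynomials $u$. These polynomials generate an ideal
$\langle\varphi\rangle$ of the real polynomial ring. An ideal is
\emph{radical} if it contains $u$ whenever it contains a positive power of
$u$. A \emph{zero} of a polynomial or an ideal always means a complex zero.

Fix a monomial ordering. The \emph{normal form} $\NF_\varphi(u)$ is the
remainder of $u$ on division by a Gr\"obner basis of
$\langle\varphi\rangle$. We use two of its basic
properties~\cite[Ch.~2, \S6]{CLO}.
\begin{description}
\item[(N1)] The map $\NF_\varphi$ is $\reals$-linear, and its kernel is
$\langle\varphi\rangle$.
\item[(N2)] If no monomial of $u$ is divisible by the leading monomial of
a nonzero element of $\langle\varphi\rangle$, then $\NF_\varphi(u)=u$.
\end{description}

Our only other tool is the Nullstellensatz, which \cite{LT14} quotes as
well. To keep the paper self-contained, we recall its well-known proof by
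countability, usually attributed to Amitsur~\cite{Amitsur56}.

\begin{theorem}[Hilbert's Nullstellensatz]\label{thm-nullstellensatz}
A radical ideal $I\subseteq\reals[V]$ contains every $u\in\reals[V]$ that
vanishes at all complex zeros of $I$.
\end{theorem}
\begin{proof}
If $u\notin I$, then no power of $u$ lies in $I$, so the ring
$(\reals[V]/I)[1/u]$ is nonzero. Its quotient by a maximal ideal is a field
$K$ of at most countable dimension over $\reals$. No $t\in K$ is
transcendental over $\reals$, for otherwise the elements $1/(t-c)$ with
$c\in\reals$ would be linearly independent. So $K$ embeds in $\complex$
over $\reals$, and the images of $x_1,\dots,x_n$ form a zero of $I$ at
which $u$ is nonzero. \qed
\end{proof}

\begin{definition}[Template]
A \emph{template} $\Psi$ is a polynomial in $V$ whose coefficients are
real polynomials in a separate set $A$ of unknowns. Its degree is its total
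degree in $V$. Substituting a valuation $\alpha\colon A\to\reals$ gives the
\emph{instance} $\tilde\alpha(\Psi)\in\reals[V]$. The \emph{generic}
template of degree $e$ has a distinct unknown as the coefficient of each
monomial of degree at most $e$.
\end{definition}

Normal forms are extended to templates linearly over $\reals[A]$. They
therefore commute with $\tilde\alpha$.


\section{Polynomial Lasso Programs}
\label{sec-lasso}

This section recalls the programs and invariants of~\cite{LT14}. We name
the field over which each requirement is read.

\begin{definition}[Polynomial Lasso Program]\label{def-lasso}
A \emph{polynomial lasso program} is a tuple
$L=(V,\stem,\mathcal T,\exit)$. Here $\stem$ and $\exit$ are algebraic
assertions over $V$, and $\mathcal T$ is a set of algebraic assertions over
$V\cup V'$, called \emph{transitions}. For $K\in\{\reals,\complex\}$, we
call $L$ \emph{pseudo-deterministic over $K$} if every transition has the
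form
\[
\bigwedge_j h_j=0\ \land\ \bigwedge_{i=1}^n x_i'g_i-f_i=0,
\qquad h_j,f_i,g_i\in\reals[V],
\]
and no $g_i$ vanishes at a point of $K^n$ that violates $\exit$. The $h_j$
are the \emph{guards} of the transition and the $g_i$ are its
\emph{denominators}.
\end{definition}

\begin{definition}[Complex Invariant]\label{def-invariant}
A polynomial $p\in\reals[V]$ is a \emph{complex invariant} of $L$ if the
following hold for all $v,v'\in\complex^n$ and $\tau\in\mathcal T$.
\begin{enumerate}
\item If $v$ satisfies $\stem$, then $p(v)=0$.
\item If $p(v)=0$, $v$ violates $\exit$ and $(v,v')$ satisfies $\tau$,
then $p(v')=0$.
\end{enumerate}
\end{definition}

\begin{example}[Running example]\label{ex-reciprocal}
The loop that starts at $x=1$ and replaces $x$ by $1/x$ while $x\neq0$ is
given by
\[
\stem\equiv (x-1=0),\qquad \tau\equiv (x'x-1=0),\qquad \exit\equiv (x=0).
\]
It is pseudo-deterministic over $\complex$. The polynomial $p=x(x-1)$ is a
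complex invariant, because the loop exits at $0$ and maps $1$ to itself.
\end{example}


\section{Polynomial Loop Invariants}
\label{sec-invariants}

We first show that, once denominators are cleared, the normal form modulo
an unguarded transition is obtained by substitution. The original proof
uses this fact without an argument. We then state the invariance condition
and prove the theorem.

\begin{lemma}[Substitution]\label{lem-substitution}
Let $\tau\equiv\bigwedge_i x_i'g_i-f_i=0$, where $f_i,g_i\in\reals[V]$ and
no $g_i$ is the zero polynomial. Put $F=(f_1/g_1,\dots,f_n/g_n)$, and let
$q\in\reals[V]$ be a common multiple of the $g_i$. Let the ordering be
lexicographic with $x_i'\succ x_j$ for all $i,j$. If $p\in\reals[V]$ has
degree at most $d$, then $r=q^d\,p(F)$ lies in $\reals[V]$, and
\[
\NF_\tau\big(q^d\,s\,p(V')\big)=s\,r\qquad\text{for all }s\in\reals[V].
\]
\end{lemma}
\begin{proof}
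Write $p=\sum_{|\gamma|\le d}c_\gamma V^\gamma$. Modulo
$\langle\tau\rangle$, each $qx_i'$ is congruent to the polynomial
$(q/g_i)f_i$, so
\[
q^d p(V')=\sum_\gamma c_\gamma q^{d-|\gamma|}\prod_i(qx_i')^{\gamma_i}
\equiv\sum_\gamma c_\gamma q^{d-|\gamma|}
\prod_i\Big(\frac{q}{g_i}f_i\Big)^{\gamma_i}=r.
\]
By (N1) it remains to show $\NF_\tau(sr)=sr$. Substituting $F$ for $V'$
sends $\langle\tau\rangle$ to $0$ and fixes $\reals[V]$. Hence every
nonzero element of $\langle\tau\rangle$ contains a primed variable, and by
the choice of ordering so does its leading monomial. Since $sr$ contains no
primed variable, (N2) applies. \qed
\end{proof}

We need the invariance condition of~\cite[Definition~9]{LT14} only for
exit conditions with a single generator.

\begin{definition}[Invariance Condition]\label{def-ic}
Let $L$ be pseudo-deterministic with $\langle\exit\rangle=\langle
s\rangle$, and let $\Psi$ be a template of degree $d$. For each
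$\tau\in\mathcal T$, choose a common multiple $q_\tau\in\reals[V]$ of its
denominators. The \emph{invariance condition} $\inc(L,\Psi)$ consists of
the equations
\begin{align}
\NF_\stem\big(\Psi(V)\big)&=0,\label{eq-stem}\\
\NF_\tau\big(q_\tau^d\,s\,\Psi(V')\big)&=\Phi_\tau(V)\,\Psi(V)
\qquad(\tau\in\mathcal T).\label{eq-step}
\end{align}
Each $\Phi_\tau$ is a generic template in its own fresh unknowns. Its
degree is that of the left side of \eqref{eq-step}, or $0$ if that side is
zero. A \emph{solution} is a real valuation of all unknowns that turns
these equations into polynomial identities.
\end{definition}

\begin{example}
In Example~\ref{ex-reciprocal}, take $d=2$ and $q_\tau=s=x$. Then
$r=x^2p(1/x)=1-x$. Of the two zeros of $p$, the exit state $0$ is a zero of
$s$ and the state $1$ is a zero of $r$. Indeed $sr=-p$, so $p$ satisfies
\eqref{eq-step} with multiplier $-1$.
\end{example}

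\begin{theorem}[Completeness in $\complex$]\label{thm-completeness}
Let $p\in\reals[V]$ be a complex invariant of a polynomial lasso program
$L$, and let $p=\tilde\alpha(\Psi)$ for a template $\Psi$ of degree $d$.
Assume that
\begin{enumerate}
\item\label{pr-det} $L$ is pseudo-deterministic over $\complex$;
\item\label{pr-radical} $\langle\stem\rangle$ and $\langle p\rangle$ are
radical;
\item\label{pr-exit} $\langle\exit\rangle=\langle s\rangle$ for some
$s\in\reals[V]$;
\item\label{pr-guards} every guard is the zero polynomial;
\item\label{pr-order} the ordering is lexicographic with $x_i'\succ x_j$
for all $i,j$.
\end{enumerate}
Then, for every choice of the $q_\tau$, the valuation $\alpha$ extends to a
solution of $\inc(L,\Psi)$.
\end{theorem}
\begin{proof}
The polynomial $p$ vanishes at all zeros of the radical ideal
$\langle\stem\rangle$. Thus $p\in\langle\stem\rangle$ by the
Nullstellensatz, which gives \eqref{eq-stem}.

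Fix $\tau\in\mathcal T$. We may assume that $s$ is not the zero
polynomial, since otherwise $\Phi_\tau=0$ solves \eqref{eq-step}. Then $s$
is nonzero at some real point, and so are the denominators. By
Lemma~\ref{lem-substitution}, the left side of \eqref{eq-step} therefore
instantiates to $sr$, where $r=q_\tau^d\,p(F)$.

Let $v$ be a zero of $p$ with $s(v)\neq0$. By Premise~\ref{pr-det} no
denominator vanishes at $v$, so $(v,F(v))$ satisfies $\tau$. Invariance
gives $p(F(v))=0$, and hence $r(v)=0$. Thus $sr$ vanishes at every zero of
$p$. As $\langle p\rangle$ is radical, the Nullstellensatz gives
$sr=\phi\,p$ for some $\phi\in\reals[V]$.

We take $\phi=0$ if $sr=0$, and otherwise $\deg\phi\le\deg(sr)$. So $\phi$
is an instance of $\Phi_\tau$, and we assign its coefficients to the
unknowns of $\Phi_\tau$. \qed
\end{proof}

\begin{remark}\label{rem-comparison}
The proof in~\cite{LT14} passes through the ideal
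$J=\langle p,\tau\rangle\cap\reals[V]$. When $J\neq\langle p\rangle$, it
infers that $s\in\langle p\rangle$. This inference fails in
Example~\ref{ex-reciprocal}, which meets all five premises. There
\[
x-1=x'p-(x-1)(x'x-1)
\]
lies in $J$ but not in $\langle p\rangle$, and yet $s=x$ is not a multiple
of $p$. The reason is that some zeros of $p$ are exit states while others
are not. Treating one zero at a time makes this mixture harmless.
\end{remark}


\section{Denominators over the Reals}
\label{sec-real}

We now weaken Premise~\ref{pr-det} to pseudo-determinism over $\reals$,
which is the literal wording of~\cite[Definition~5]{LT14}. A denominator
may then vanish at a non-real zero of $p$ where the loop does not exit, and
the conclusion can fail.

\begin{example}\label{ex-counter}
Let $g=x^2+1$ and consider
\[
\stem\equiv(x=0),\qquad \tau\equiv(x'g-x=0),\qquad \exit\equiv(x-1=0).
\]
This program is pseudo-deterministic over $\reals$. The polynomial
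$p=x^3+x$ is a complex invariant: the only successor of $0$ is $0$, and the
other zeros $\pm\mathrm{i}$ have no successor. With $x'\succ x$,
Premises~\ref{pr-radical}--\ref{pr-order} hold. Take the generic template
of degree $3$ and $q_\tau=g$. By Lemma~\ref{lem-substitution},
equation~\eqref{eq-step} for the instance $p$ reads
\[
(x-1)(x^3+xg^2)=\Phi_\tau\cdot(x^3+x).
\]
At $x=\mathrm{i}$ the left side is $1+\mathrm{i}$ and the right side is
$0$. So no choice of $\Phi_\tau$ works.
\end{example}

Such points are the only obstacle. Call $v\in\complex^n$ \emph{exceptional
for $\tau$} if $p(v)=0$, $s(v)\neq0$ and some denominator of $\tau$
vanishes at $v$. If such a point exists, then $s$ is not the zero
polynomial, so the polynomial $r_\tau=q_\tau^d\,p(F)$ is defined as in the
preceding proof.

\begin{theorem}[Real Pseudo-Determinism]\label{thm-real}
Assume the hypotheses of Theorem~\ref{thm-completeness}, but let $L$ be
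pseudo-deterministic only over $\reals$. Then $\alpha$ extends to a
solution of $\inc(L,\Psi)$ if and only if $r_\tau(v)=0$ for every
$\tau\in\mathcal T$ and every $v$ that is exceptional for $\tau$. In
particular, $\alpha$ extends to a solution if
\begin{enumerate}
\item[(a)] each $q_\tau$ is the square of the product of the denominators
of $\tau$, or
\item[(b)] $\deg p<d$, whatever the choice of the $q_\tau$.
\end{enumerate}
\end{theorem}
\begin{proof}
Equation~\eqref{eq-stem} and the case $s=0$ are handled as before. For
$s\neq0$, the preceding proof shows that \eqref{eq-step} can be satisfied
exactly when $p$ divides $sr_\tau$, and that $sr_\tau$ vanishes at every
zero of $p$ that is not exceptional. By the Nullstellensatz, $p$ divides
$sr_\tau$ exactly when $sr_\tau$ also vanishes at the exceptional points.
Since $s$ is nonzero there, the equivalence follows.

For (a) and (b) we may assume $e=\deg p\ge1$, because a nonzero constant
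has no zeros and $p=0$ gives $r_\tau=0$. Let $g$ be the product of the
denominators of $\tau$. In the two cases we have, respectively,
\[
r_\tau=g^d\cdot\big(g^d\,p(F)\big)
\qquad\text{and}\qquad
r_\tau=q_\tau^{\,d-e}\cdot\big(q_\tau^{\,e}\,p(F)\big).
\]
Each time, the second factor is a polynomial by
Lemma~\ref{lem-substitution}, and the first vanishes wherever a denominator
does. \qed
\end{proof}

The choice in (a) keeps the method sound over the reals. Any solution
yields $p\in\langle\stem\rangle$ and
$q_\tau^d\,s\,p(V')-\phi\,p(V)\in\langle\tau\rangle$. At a real state that
violates $\exit$, both $q_\tau$ and $s$ are nonzero, so a step from that
state preserves $p=0$.


\section{Conclusion}
\label{sec-conclusion}

Leike and Tiwari's completeness criterion follows from one substitution,
one evaluation, and the Nullstellensatz for the two ideals that are assumed
to be radical (Theorem~\ref{thm-completeness}). The argument also shows
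where the premise on denominators matters. If that premise is imposed only
at real states, the criterion can fail (Example~\ref{ex-counter}), but
squaring the product of the denominators or leaving one spare degree in the
template restores it (Theorem~\ref{thm-real}).


\end{document}
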